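# Fourteen Leaders Suffice for 3-D Formation Shape Change with Bounded Detour and a Constant Fraction of the Clearance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many leaders a formation with a constant follower matrix needs in order to change shape while its agents keep apart. For any two collision-free shapes of any number of labeled agents in obstacle-free 3-D space, a transition with at most fourteen leaders is constructed. No agent travels more than twice the largest displacement, and all inter-agent distances stay above a fixed fraction of the smallest one in the two shapes. The fraction is an absolute constant, although an extremely small one. The leaders and weights are chosen offline for the given shapes, and the followers are linked to the leaders without a range limit. Seven leaders are shown to be insufficient. For high-order integrators with small initial errors, known output feedback controllers execute the transition without collision, using gains independent of the number of agents.

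## I. Introduction

Teams of mobile agents that carry loads or survey an area often have to change their shape. In leader-follower formation maneuver control, only a few leaders know the intended change, and each follower maintains a fixed linear relation with its neighbors. Affine formation control [2], [3] steers a 3-D formation with four leaders, but reaches only affine images of the nominal configuration. Dividing the team into clusters adds flexibility [4]. Fang and Xie [1] collect the relations in a follower matrix and let a time-varying shape parameter range over its kernel. They track this parameter by output feedback for integrators of any order, and leave inter-agent collisions outside their analysis.

This raises a question. How many leaders are needed for the shape parameter to pass from one given shape to another, without bringing agents too close or sending them far out of their way? One may expect the answer to grow with the number $n$ of agents, since the leaders' coordinates alone must resolve the encounters of all $n(n-1)/2$ pairs.

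Existing methods for collision-free shape change do not settle the question. First, straight-line motion is safe when the goals may be reassigned [5], but a shape parameter prescribes the goal of each agent. Second, the formation can be expanded before it changes shape [6], but the expansion may be large. Third, routing methods achieve a travel time proportional to the largest displacement [7], [8], or use logarithmically many parallel moves [9], [10]. They do not provide a bounded number of leaders. The contributions of this paper are as follows.

1. Fourteen leaders suffice for any two collision-free shapes in 3-D space. The paths are at most twice as long as the largest displacement, and a constant fraction of the clearance is kept (Theorem 1).
2. With seven leaders and bounded detour, the fraction that can be kept is $O(n^{-1/4})$ for some pairs of shapes (Theorem 2).
3. For small initial errors, the controllers of [1] track the transition without collision. Under a bound on its highest derivative, the reference is time-optimal up to a factor depending only on the integrator order (Theorem 3).

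These results concern scaling with $n$, and the clearance constant is far too small for direct use. The design is centralized, and neither obstacles nor range limits are considered.

Three classical ideas are used. Both shapes are routed to a common middle shape, as in a Beneš network [11]. Planar point sets with $|\Delta x\,\Delta y|$ bounded below stay separated under area-preserving scalings of the axes; see [12]. The middle shape is obtained by repeated halving with the Beck–Fiala theorem [13].

Section II states the problem. Sections III and IV treat the shape parameter and the controllers. Section V compares the results with earlier work, Section VI gives an example, and Section VII concludes.

## II. Preliminaries and Problem Statement

A *shape* is a list $g=(g_1,\dots,g_n)$ of $n\ge2$ points of $\mathbb R^3$. Its *clearance* is $\min_{i\ne j}\|g_i-g_j\|_2$. It is *$\epsilon$-separated* if $\|g_i-g_j\|_\infty\ge\epsilon$ for all $i\neq j$.

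A shape is also written as a triple $(U,V,W)$ of *coordinate vectors* in $\mathbb R^n$, so that $g_i=(U(i),V(i),W(i))^\top$. For a pair of distinct agents $i,j$, write $\Delta U=U(i)-U(j)$. The all-one vector is $\mathbf 1$.

### A. Leader-follower Formation

There are $n_l$ leaders and $n_f=n-n_l$ followers. As in [1], each follower $i$ has a displacement constraint with constant real weights,
$$\sum_{j\in\mathcal N_i}w_{ij}(g_i-g_j)=\mathbf 0. \tag{1}$$
Together these read $(\Omega_f\otimes I_3)g=\mathbf 0$, where $\Omega_f=[\,\Omega_{fl}\ \ \Omega_{ff}\,]$ is the *follower matrix*. Thus (1) holds exactly when the coordinate vectors of $g$ lie in $\ker\Omega_f$.

The matrix is *localizable* if $\Omega_{ff}$ is nonsingular. It is called *direct* if all neighbors of followers are leaders, $\sum_jw_{ij}=1$, and $|w_{ij}|\le1$. A direct matrix has $\Omega_{ff}=I$, which is the structure of the matrix $\bar\Omega_f$ in [1].

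**Lemma 1.** *The kernel of a localizable follower matrix contains $\mathbf 1$ and has dimension $n_l$. Conversely, every $k$-dimensional subspace of $\mathbb R^n$ containing $\mathbf 1$ is the kernel of a direct follower matrix, for a suitable choice of $k$ leaders.*

*Proof.* The first claim holds because $\Omega_f$ has zero row sums and rank $n_f$.

For the second, use the maximal-volume argument [14]. Take an $n\times k$ basis matrix of the subspace, and let the leaders index $k$ rows whose determinant has the largest modulus. By Cramer's rule, every other row $i$ is a combination of these rows with coefficients $|w_{ij}|\le1$. Since $\mathbf 1$ is in the subspace, $\sum_jw_{ij}=1$. The resulting kernel contains the subspace and has the same dimension. ∎

### B. Problem Statement

Let $r\neq\hat r$ be the initial and target shapes, both with clearance at least $\delta>0$. The largest displacement is
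$$D=\max_i\|\hat r_i-r_i\|_2 .$$

**Definition 1.** A *transition* is a continuous path of shapes $g(s)$, $s\in[0,1]$, from $r$ to $\hat r$. Its *clearance* is the least clearance of these shapes. Its *detour* is the largest length traveled by an agent, divided by $D$. It is *realized* by a localizable follower matrix if every $g(s)$ satisfies (1).

A transition is *polygonal* if it consists of finitely many segments in $\mathbb R^{3n}$. The *size* of a segment is the largest distance that an agent travels on it.

The problem is to realize, with few leaders, a transition whose detour is bounded and whose clearance is proportional to $\delta$. The constants must not depend on $n$, $r$, or $\hat r$. By Lemma 1, this amounts to keeping all coordinate vectors in a subspace of small dimension.

## III. Design of the Formation Shape Parameter

### A. Exchange of Two Coordinates

The basic maneuver turns rows of agents into columns. Each row shrinks horizontally while it grows vertically, and the product of its width and height stays nearly constant.

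For $\theta=2^{-J}$ with an integer $J\geq1$, let $(\alpha,\beta)$ run along the polygon with vertices
$$(1,0),\ (1,\theta),\ (\tfrac12,2\theta),\ (\tfrac14,4\theta),\ \dots,\ (\theta,1),\ (0,1). \tag{2}$$
The *exchange* from $(U,V,W)$ to $(F,Y,W)$ is the path
$$\big((1-\alpha)F+\alpha U,\ \ (1-\beta)V+\beta Y,\ \ W\big). \tag{3}$$
It uses only five coordinate vectors, however many segments it has.

Suppose that
$$\|U-F\|_\infty\le1,\qquad\|Y-V\|_\infty\le1. \tag{4}$$
Then the two end segments have size at most $\theta$. The inner segments have sizes at most $2^{-j-1}+2^{j-J}$, $0\le j<J$. For every integer $m\ge1$, the sizes $d_j$ therefore satisfy
$$\sum_jd_j^{1/m}\le2+2\sum_{j\ge1}2^{-j/m}\le2+\frac{2m}{\ln2}\le5m. \tag{5}$$

**Lemma 2.** *Let $0<\epsilon\le1$ and $\epsilon/64\le\theta<\epsilon/32$. Suppose that (4) holds and that every pair satisfies at least one of the following:*

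- *(a) $|\Delta W|\ge\epsilon$;*
- *(b) $|\Delta F||\Delta V|\ge\epsilon$;*
- *(c) $\Delta F=\Delta V=0$ and $|\Delta U||\Delta Y|\ge\epsilon$.*

*Then every shape of the exchange (3) is $\epsilon/8$-separated.*

*Proof.* On an inner segment of (2), $\alpha\beta=\theta(1-\sigma/2)(1+\sigma)$ with $\sigma\in[0,1]$. Hence $\theta\le\alpha\beta\le9\theta/8$ there, and $16\alpha\beta<\epsilon$ on the whole polygon. Case (a) is immediate.

In case (b), the first two coordinates of the pair differ by at least $|\Delta F|-2\alpha$ and $|\Delta V|-2\beta$, respectively. If $|\Delta F|\ge4$ or $|\Delta V|\ge4$, one of these is at least 2. Otherwise, both $|\Delta F|$ and $|\Delta V|$ are at least $\epsilon/4$. Their product exceeds $16\alpha\beta$, so $|\Delta F|\ge4\alpha$ or $|\Delta V|\ge4\beta$. The corresponding coordinate differs by at least $\epsilon/8$.

In case (c), the two differences are $\alpha\Delta U$ and $\beta\Delta Y$. By (4), $|\Delta U|,|\Delta Y|\le2$, so both are at least $\epsilon/2$. This settles the end segments, where $\alpha=1$ or $\beta=1$. On the inner segments, the larger difference has modulus at least $\sqrt{\theta\epsilon}\ge\epsilon/8$. ∎

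The next two lemmas supply conditions (b) and (c). The first is a standard property of the lattice of $\mathbb Z[\sqrt2]$.

**Lemma 3.** *For $X,T\in\mathbb R^n$ and $\mu,\nu>0$, there are $F,V\in\mathbb R^n$ with $\|F-X\|_\infty\le\mu$ and $\|V-T\|_\infty\le\nu$ such that every pair has either $\Delta F=\Delta V=0$ or $|\Delta F||\Delta V|\ge\mu\nu/4$.*

*Proof.* Consider the lattice of points
$$\big(\tfrac\mu2(p+q\sqrt2),\ \tfrac\nu2(p-q\sqrt2)\big),\qquad p,q\in\mathbb Z .$$
Write $(X(i),T(i))$ in this form with real $p,q$, and round them to the nearest integers to obtain $(F(i),V(i))$. The error bounds follow from $(1+\sqrt2)/4<1$. The coordinates of a nonzero lattice vector have a product of modulus $\mu\nu|p^2-2q^2|/4\ge\mu\nu/4$. ∎

**Lemma 4.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $(U,V,W)$ and $(\hat U,\hat V,\hat W)$ be $\epsilon$-separated shapes, let $S\in\mathbb R^n$, and let $\ell>0$. Then there is $Y\in\mathbb R^n$ with $\|Y-S\|_\infty\le\ell$ such that*
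$$\begin{aligned}|\Delta U||\Delta Y|&\ge\kappa\epsilon\ell&&\text{whenever }|\Delta V|,|\Delta W|<\epsilon,\\ |\Delta\hat U||\Delta Y|&\ge\kappa\epsilon\ell&&\text{whenever }|\Delta\hat V|,|\Delta\hat W|<\epsilon.\end{aligned} \tag{6}$$

The proof is in the Appendix. The difficulty is that one vector $Y$ must serve two unrelated shapes. A greedy choice of its entries would lose a factor of order $\log n$.

### B. Fourteen Leaders Suffice

**Theorem 1.** *There is an absolute constant $c_0>0$ such that any two shapes $r\ne\hat r$ with clearance at least $\delta>0$ are joined by a polygonal transition with the following properties:*

1. *It is realized by a direct follower matrix with at most fourteen leaders.*
2. *Its clearance is at least $c_0\delta$, and its detour is at most 2.*
3. *Its segment sizes satisfy $\sum_jd_j^{1/m}\le32m(2D)^{1/m}$ for every integer $m\ge1$.*

*Proof.* The statement is invariant under scaling, so let $D=1/2$. If $\delta\ge2$, the straight segment has clearance at least $\delta-1\ge\delta/2$, and Lemma 1 realizes it with at most seven leaders. Assume therefore that $\delta<2$.

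Write $r=(X_1,X_2,X_3)$ and $\hat r=(\hat X_1,\hat X_2,\hat X_3)$. Set
$$h=\frac1{200},\qquad\epsilon_0=\frac{h\delta}2,\qquad\ell_k=\frac{h\epsilon_{k-1}}{8\epsilon_0},\qquad\epsilon_k=\frac{\kappa\ell_k\epsilon_{k-1}}{16} \tag{7}$$
for $k=1,2,3$. Both shapes are $\epsilon_0$-separated, and
$$\epsilon_0<h,\qquad\ell_k\le\frac h8,\qquad8\epsilon_k\le\frac{h\epsilon_{k-1}}{16}. \tag{8}$$
Moreover, $\epsilon_3=c_0\delta$ with $c_0=(h/2)(\kappa h/128)^7$.

*Step 1: Moving both shapes to a common shape.* There are three stages. Stage $k$ starts from two $\epsilon_{k-1}$-separated shapes, written $(U,V,W)$ and $(\hat U,\hat V,\hat W)$. Here $V$ is always the second coordinate. The vector $U$ is the first coordinate for $k=1,2$ and the third for $k=3$, and $W$ is the remaining one. Let $X$ be the coordinate vector of $r$ on the axis of $U$.

Apply Lemma 3 with $\mu=h$ and $\nu=\epsilon_{k-1}/4$ to $(X,V)$ and to $(X,\hat V)$. Call the results $(F_k,V_k)$ and $(\hat F_k,\hat V_k)$, and take them equal if $V=\hat V$. Move the two shapes along straight segments to
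$$(U,V_k,W)\quad\text{and}\quad(\hat U,\hat V_k,\hat W). \tag{9}$$
They stay $\epsilon_{k-1}/2$-separated.

Next, apply Lemma 4 to the shapes (9) with $\epsilon=\epsilon_{k-1}/2$, $\ell=\ell_k$, and $S=S_k$, where
$$S_1=X_2,\quad S_2=X_2+\frac h{\epsilon_0}(V_1-X_2),\quad S_3=X_2+\frac h{\epsilon_0}(\hat V_1-\hat X_2). \tag{10}$$
Call the result $Y_k$. The stage ends with the exchanges from (9) to $(F_k,Y_k,W)$ and $(\hat F_k,Y_k,\hat W)$.

Lemma 2 applies to both exchanges with $\epsilon=8\epsilon_k$ and the corresponding $\theta$. To check (4), note that $\|S_k-X_2\|_\infty\le h/4$, and hence $\|Y_k-X_2\|_\infty\le3h/8$. Thus every new vector is within $h$ of the coordinate vector of $r$ on its axis, except $\hat V_1$, which is within $h$ of $\hat X_2$. The norms in (4) are at most $D+2h<1$.

Now suppose that a pair satisfies neither (a) nor (b) in the first of the two exchanges. By Lemma 3 and (8), it has $\Delta F_k=\Delta V_k=0$ and $|\Delta W|<\epsilon_{k-1}/2$. Then (6) gives
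$$|\Delta U||\Delta Y_k|\ge\kappa\ell_k\epsilon_{k-1}/2=8\epsilon_k,$$
which is (c). The same argument holds with hats. Hence all shapes of stage $k$ are $\epsilon_k$-separated.

After stage 1, the second coordinates of the two shapes agree. Therefore $(\hat F_k,\hat V_k)=(F_k,V_k)$ for $k=2,3$. In the original order of the axes, the stages end at the following shapes.

| Stage | From $r$ | From $\hat r$ |
|---|---|---|
| 1 | $(F_1,Y_1,X_3)$ | $(\hat F_1,Y_1,\hat X_3)$ |
| 2 | $(F_2,Y_2,X_3)$ | $(F_2,Y_2,\hat X_3)$ |
| 3 | $(F_2,Y_3,F_3)$ | $(F_2,Y_3,F_3)$ |

The first path followed by the reverse of the second is a transition from $r$ to $\hat r$.

*Step 2: Removing four vectors.* Throughout this transition, replace $Y_1$ by $V_2$ and $Y_2$ by $V_3$. Also replace $V_1$ and $\hat V_1$ by
$$V'=X_2+\frac{\epsilon_0}h(V_3-X_2),\qquad\hat V'=\hat X_2+\frac{\epsilon_0}h(Y_3-X_2).$$
All other vectors keep their values. The path remains continuous with the same endpoints, and the straight moves of stages 2 and 3 disappear.

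By construction, $\|V_2-Y_1\|_\infty\le\epsilon_1/4$ and $\|V_3-Y_2\|_\infty\le\epsilon_2/4$. By (7) and (10),
$$\|V'-V_1\|_\infty=\frac{\epsilon_0}h\|V_3-S_2\|_\infty\le\frac{\epsilon_2}4+\frac{\epsilon_1}8\le\frac{\epsilon_1}4,$$
$$\|\hat V'-\hat V_1\|_\infty=\frac{\epsilon_0}h\|Y_3-S_3\|_\infty\le\frac{\epsilon_2}8\le\frac{\epsilon_1}4 .$$
The replaced vectors enter only the second coordinate, and only through convex combinations. In the remaining parts of stage $k=1,2$, each agent is therefore shifted by at most $\epsilon_k/4$, and the shapes stay $\epsilon_k/2$-separated. The exchanges of stage 3 are unchanged. Hence the clearance is at least $\epsilon_3=c_0\delta$.

All coordinate vectors now lie in the span of the fourteen vectors
$$\mathbf 1,\ X_1,\ X_2,\ X_3,\ \hat X_1,\ \hat X_2,\ \hat X_3,\ F_1,\ \hat F_1,\ F_2,\ F_3,\ V_2,\ V_3,\ Y_3. \tag{11}$$
Lemma 1 gives property 1.

*Step 3: Lengths.* The three coordinates of each agent move monotonically between consecutive entries of the lists
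$$(X_1,F_1,F_2,\hat F_1,\hat X_1),\qquad(X_2,V',V_2,V_3,Y_3,V_3,V_2,\hat V',\hat X_2),\qquad(X_3,F_3,\hat X_3).$$
There are eleven inner entries. The entry $\hat V'$ is within $h$ of $\hat X_2$, and each of the others is within $h$ of the first entry of its list. Agent $i$ thus travels at most
$$\|\hat r_i-r_i\|_1+22h\le\tfrac{\sqrt3}2+0.11<1=2D .$$
This completes property 2.

Finally, the transition consists of two segments of size at most 1 and six exchanges, which still satisfy (4). Property 3 follows from (5). ∎

**Remark 1.** The loss of clearance can be traded for space. Suppose both shapes lie in a ball of radius $R$. Dilate $r$ about the center by $1/c_0$, follow the dilated transition, and contract to $\hat r$. The same follower matrix then keeps the full clearance $\delta$ within a ball of radius $3R/c_0$.

**Remark 2.** Each further shape change adds at most ten vectors to (11). One constant follower matrix with at most $10q+4$ leaders therefore realizes any $q$ successive changes that are known in advance.

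### C. Seven Leaders Do Not Suffice

**Theorem 2.** *There is an absolute constant $c_3$ with the following property. For every $n\ge14$ and $\delta>0$, there are two shapes with clearance $\delta$ such that every transition between them that is realized with at most seven leaders and has detour at most $\rho$ has clearance at most $c_3\rho n^{-1/4}\delta$.*

*Proof.* Let $\mathbb S$ be the unit sphere of $\mathbb R^3$, and let $e_1,e_2,e_3$ be the standard basis. The compact manifold $\mathbb S\times\mathbb S$ has dimension four. It therefore has a subset $\mathcal P$ of at most $n/2$ points that contains the six points $(e_k,\pm e_k)$ and comes within $c_4n^{-1/4}$ of every point, where $c_4$ is absolute.

For each $(a,\hat a)\in\mathcal P$, take a base point $o$ and two agents. One is at $o$ in both shapes. The other is at $o+\delta a$ in $r$ and at $o+\delta\hat a$ in $\hat r$. Each remaining agent is at its own base point in both shapes. With base points at least $3\delta$ apart, both clearances equal $\delta$, and $D=2\delta$.

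Since $\mathcal P$ spans $\mathbb R^6$, the vector $\mathbf 1$ and the six coordinate vectors of $r,\hat r$ are independent. By Lemma 1, they form a basis of $\ker\Omega_f$. Hence
$$g_i(s)=M(s)\begin{bmatrix}r_i\\ \hat r_i\end{bmatrix}+b(s),$$
where $M(s)\in\mathbb R^{3\times6}$ is continuous, $M(0)=[I_3\ \ 0]$, and $M(1)=[0\ \ I_3]$.

The two agents belonging to $z\in\mathcal P$ have distance $\delta\|M(s)z\|_2$. Since $\rho\ge1$, this distance is at most $\delta+2\rho D\le5\rho\delta$. The vectors $(e_k,\pm e_k)/\sqrt2$ form an orthonormal basis, so $\|M(s)\|_2\le5\sqrt3\rho<9\rho$.

Let $\mathcal T_+$ be the set of $s$ for which $\ker M(s)$ contains a unit vector $(a,\hat a)$ with $\|a\|_2\ge\|\hat a\|_2$. Define $\mathcal T_-$ by the reverse inequality. These sets are closed and cover $[0,1]$, with $0\in\mathcal T_-$ and $1\in\mathcal T_+$. They therefore share a point $s_*$.

The kernel of $M(s_*)$ has dimension at least three, so its unit sphere is connected. It thus contains a nonzero vector with $\|a\|_2=\|\hat a\|_2$, and hence a point of $\mathbb S\times\mathbb S$. The nearest point of $\mathcal P$ gives two agents at distance at most $9c_4\rho n^{-1/4}\delta$. ∎

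## IV. Controllers of the Leaders and Followers

Let the agents obey $p_i^{(m)}=u_i$, written in state form as $\dot x_i=Ax_i+Bu_i$ with output $y_i=Cx_i$. Assume that $(A,C)$ is detectable. Choose $K_0$ so that $A+BK_0$ is Hurwitz, and choose $P,H>0$ with
$$AP+PA^\top-2BB^\top<0,\qquad A^\top H+HA-2C^\top C<0. \tag{12}$$
Put $K=-B^\top P^{-1}$ and $L=-H^{-1}C^\top$, and fix $c_1>1$.

For a timed transition $g(t)$, let $x_i^*$ stack $g_i,\dots,g_i^{(m-1)}$. The controllers are those of [1]. Each leader uses
$$\dot\eta_i=A\eta_i+Bu_i+L(C\eta_i-y_i),\qquad u_i=K_0(\eta_i-x_i^*)+g_i^{(m)}. \tag{13}$$
With $\xi_i=\sum_jw_{ij}(\eta_i-\eta_j)$, each follower uses
$$\begin{aligned}\dot\eta_i&=A\eta_i+Bu_i+L(C\eta_i-y_i)+c_1L\Big[C\xi_i-\sum_jw_{ij}(y_i-y_j)\Big],\\ u_i&=c_1K\xi_i+c_2\,\mathrm{sgn}(K\xi_i).\end{aligned} \tag{14}$$
Their convergence is proved in [1]. Collision avoidance requires, in addition, an error bound for each agent that is uniform in $n$.

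**Theorem 3.** *There is a constant $\tau_m$ depending only on $m$, and there are constants $\Theta,\lambda>0$ depending only on $m,C,K_0,P,H,c_1$, such that the following hold for the transition and weights of Theorem 1.*

1. *For every $\gamma>0$, the transition can be traversed smoothly from rest to rest, with $\|g_i^{(m)}\|_2\le\gamma$, in a time at most $\tau_m(D/\gamma)^{1/m}$.*
2. *Suppose that all agents have $\|x_i(0)-x_i^*(0)\|_2\le\zeta$ and $\|\eta_i(0)-x_i(0)\|_2\le\zeta$, and that $c_2\ge14(\gamma+\Theta\zeta)$. Then every Filippov solution under (13) and (14) satisfies*
$$\|p_i(t)-g_i(t)\|_2\le\Theta\zeta e^{-\lambda t},\qquad t\ge0,\quad i=1,\dots,n .$$

*In particular, if also $\zeta\le c_0\delta/(4\Theta)$, all inter-agent distances remain at least $c_0\delta/2$.*

*Proof.* Fix a smooth nondecreasing function $\phi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Traverse the $j$th segment with this profile in time $(\|\phi^{(m)}\|_\infty d_j/\gamma)^{1/m}$, and hold $g=\hat r$ after the last segment. Property 3 of Theorem 1 gives the first claim.

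Let $\tilde x_i=\eta_i-x_i$. For a leader, $(x_i-x_i^*,\tilde x_i)$ obeys a block triangular linear system with Hurwitz diagonal blocks $A+BK_0$ and $A+LC$. These errors are bounded by a constant times $\zeta$ and decay exponentially. In particular, $\|u_i\|_2\le\gamma+\Theta\zeta$ when $\Theta$ is large enough.

For a follower, put $\psi_i=\sum_jw_{ij}(\tilde x_i-\tilde x_j)$ and $v_i=\sum_jw_{ij}u_j$. The matrix is direct and has at most fourteen leaders, so $\|v_i\|_\infty\le c_2$. Using $\sum_jw_{ij}=1$ gives
$$\begin{aligned}\dot\psi_i&=\big(A+(1+c_1)LC\big)\psi_i,\\ \dot\xi_i&=(A+c_1BK)\xi_i+(1+c_1)LC\psi_i+B\big(c_2\,\mathrm{sgn}(K\xi_i)-v_i\big).\end{aligned}$$
The first system is exponentially stable by (12).

For $\Phi_i=\xi_i^\top P^{-1}\xi_i$, the last term of $\dot\xi_i$ contributes
$$-2c_2\|K\xi_i\|_1+2(K\xi_i)^\top v_i\le0$$
to $\dot\Phi_i$, for every Filippov value of the signum function. By (12) and Young's inequality,
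$$\dot\Phi_i\le-\lambda_1\Phi_i+\lambda_2\|\psi_i\|_2^2$$
almost everywhere. The constants $\lambda_1,\lambda_2>0$ depend only on the listed data.

Differentiating (1) gives $x_i^*=\sum_jw_{ij}x_j^*$. Hence $\|\psi_i(0)\|_2\le15\zeta$ and $\|\xi_i(0)\|_2\le30\zeta$, so both variables decay exponentially with constants independent of $n$. The identity
$$x_i-x_i^*=\xi_i-\psi_i+\sum_jw_{ij}(x_j-x_j^*)$$
proves the second claim. The distance bound follows from the triangle inequality. ∎

**Remark 3.** An agent starting from rest with $\|p_i^{(m)}\|_2\le\gamma$ needs time at least $(m!\,D/\gamma)^{1/m}$ to move a distance $D$. For every pair of shapes, the duration of the reference is thus optimal up to a factor depending only on $m$, even among plans that steer each agent separately.

## V. Comparison with Existing Methods of Shape Change

(i) *Assignment of goals.* If the goals may be reassigned, minimizing the sum of squared displacements makes the straight segment keep clearance $\delta/\sqrt2$ [5]. Seven leaders then suffice by Lemma 1. Theorem 2 shows that prescribed goals require more.

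(ii) *Expansion.* The method in [6] expands the formation, turns it while interpolating linearly, and contracts it. In 3-D space, any such motion stays in the span of $\mathbf 1$ and the six coordinate vectors of the end shapes. By Theorem 2, keeping the clearance in this way forces a detour of order at least $n^{1/4}$ for some shapes.

(iii) *Routing.* By Lemma 1, a transition with $q$ segments can be realized with at most $3q+4$ leaders. For the constant-stretch grid schedules of [7], [8], this count gives $O(D/\delta)$ leaders. For the atom-array protocols of [9], [10], it gives at best $O(\log n)$. Theorem 1 removes the dependence on both $n$ and $D/\delta$, because all segments of an exchange share five vectors. Property 3 with $m=1$ retains a travel time of $O(D)$ at unit speed. The separation constants in [7], [8] are, however, far better than $c_0$.

## VI. Numerical Example

The constants of Theorem 1 rule out a meaningful simulation of the full construction, so a single exchange is calculated exactly. Take 25 agents in a plane, indexed by $(k,l)\in\{0,\dots,4\}^2$. With $\pi(k)=2k\bmod5$, set
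$$U=k,\qquad V=2l,\qquad F=2\pi(l),\qquad Y=\pi(k).$$
On the straight segment from $(U,V)$ to $(F,Y)$, agents $(2,0)$ and $(0,1)$ collide at the point $(4/3,4/3)$.

Now use (3) with $\theta=1/16$. Two agents with equal $l$ have $|\Delta U||\Delta Y|\ge2$, so they stay at least $\sqrt{2\theta}=\sqrt2/4$ apart. Two agents with different $l$ have $|\Delta F|,|\Delta V|\ge2$ and $|\Delta U|,|\Delta Y|\le4$. Since $\min(\alpha,\beta)\le1/4$ along (2), they stay at least $2\cdot\frac34-4\cdot\frac14=\frac12$ apart. The exchange is therefore collision-free, and five leaders realize it.

## VII. Conclusion

When the follower matrix is designed for the given shapes and links have no range limit, the number of leaders needed for a safe shape change does not grow with the team. In obstacle-free 3-D space, the least number that always permits bounded detour and a constant fraction of the clearance lies between eight and fourteen. Its exact value remains open, as does a clearance constant of practical size.

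## Appendix

Lemma 4 is proved here using the Beck–Fiala theorem [13]: *if every column of a real matrix $M$ has 1-norm at most $b$, then $\|M\chi\|_\infty\le2b$ for some vector $\chi$ with entries $\pm1$.*

Scale the shapes so that $\epsilon=1$, and let $E=10^5$. The index $k$ ranges over $E,2E,\dots,k_*$, where $2^{k_*-3}$ exceeds all $|\Delta U|$ and $|\Delta\hat U|$.

*Groups.* A $k$-box is a set
$$[2^{k-3}q_1,\,2^{k-3}(q_1+2))\times[q_2,\,q_2+2)\times[q_3,\,q_3+2),\qquad q_1,q_2,q_3\in\mathbb Z .$$
A $k$-group is the set of agents that one of the two shapes places in one $k$-box. A box consists of $2^k$ half-open unit cubes, so a group has at most $2^k$ agents. For each $k$, every agent belongs to at most 16 groups. A pair with $|\Delta U|\le2^{k-3}$ and $|\Delta V|,|\Delta W|<1$ shares a $k$-group, and likewise with hats.

*Labels.* Integer labels are built one binary digit at a time:
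$$Z_0(i)=0,\qquad Z_{t+1}(i)=2Z_t(i)+\frac{1+\chi_t(i)}2,\qquad\chi_t(i)=\pm1 .$$
After $k_*+E$ steps, put $Z=2^{-k_*-E}Z_{k_*+E}\in[0,1)^n$. Since $2^tZ(i)\in[Z_t(i),Z_t(i)+1)$,
$$|\Delta Z_t|\ge2\quad\text{implies}\quad|\Delta Z|\ge2^{-t}. \tag{15}$$

Each step uses a matching of the agents, to be specified below. Two matched agents receive opposite signs if their labels are equal, and equal signs otherwise. Thus their label gap changes from 0 to 1, or else doubles. If a matching is used in two consecutive steps, each of its pairs ends with a gap of at least 2.

*Choice of signs.* The matching leaves one free sign for each matched pair and each unmatched agent. At step $t$, consider for every $k>t$, every $k$-group $G$, and every label $z$ the sum
$$\frac1{(k-t)(k-t+1)}\sum_{i\in G,\ Z_t(i)=z}\chi_t(i). \tag{16}$$
These are linear forms in the free signs. Each column of their matrix has 1-norm at most
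$$2\cdot16\sum_{j\ge1}\frac1{j(j+1)}=32 .$$
By the Beck–Fiala theorem, the signs can be chosen so that every sum (16) has modulus at most 64.

Let $N_t$ be the largest number of agents of a given $k$-group that share a label after $t$ steps. Then $N_0\le2^k$, and for $t<k$,
$$N_{t+1}\le\tfrac12N_t+32(k-t)(k-t+1).$$
Consequently,
$$N_k\le1+32\sum_{j\ge1}j(j+1)2^{1-j}=513. \tag{17}$$
This bound holds whichever matchings are used, even if they depend on earlier labels.

*Choice of matchings.* The first $E$ steps use the empty matching. After $k$ steps, join two agents if they share a $k$-group and $|\Delta Z_k|\le1$. By (17), this graph has degree at most $16\cdot3\cdot513<E/4$. Greedy edge coloring splits it into $E/2$ matchings, some possibly empty. Use each of them in two consecutive steps among $t=k,\dots,k+E-1$.

Every pair sharing a $k$-group now has $|\Delta Z_t|\ge2$ for some $t\le k+E$. For a pair that was not joined, this already holds at $t=k$. By (15), all these pairs have
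$$|\Delta Z|\ge2^{-k-E}. \tag{18}$$

*Construction of $Y$.* Consider a pair with $|\Delta V|,|\Delta W|<1$, so that $|\Delta U|\ge1$. Take the least $k$ with $|\Delta U|\le2^{k-3}$. The pair shares a $k$-group, and $|\Delta U|\ge2^{k-E-3}$. By (18),
$$|\Delta U||\Delta Z|\ge2^{-2E-3}.$$
The same holds with hats.

Finally, put $Y(i)=\ell\big(\lfloor S(i)/\ell\rfloor+Z(i)/2\big)$, so that $\|Y-S\|_\infty\le\ell$. If the integer parts of a pair agree, then $|\Delta Y|=\ell|\Delta Z|/2$. Otherwise, $|\Delta Y|\ge\ell/2\ge\ell|\Delta Z|/2$. Hence (6) holds with $\kappa=2^{-2E-4}$. ∎
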